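# The exact order of pathwise a priori bounds for the Adam optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich, Do & Jentzen (2026) proved that the Adam optimizer stays bounded, for every sequence of data, on a class of strongly convex stochastic optimization problems (SOPs). Their bound deteriorates as the momentum parameter $\beta_1$ approaches $1$ or the second moment parameter $\beta_2$ approaches $\beta_1^2$, and it requires the gradient noise to grow at most like $\|\theta\|^\tau$ for some $\tau<1/2$. We ask how far Adam can actually travel. For every $\tau<1$ we determine the order of the largest possible excursion as an explicit function of $\beta_1$, $\beta_2$, and the learning rates. The upper bound holds in every dimension, and it is attained by every one-dimensional problem whose noise has the permitted size. The singularities at $\tau=1/2$ and at $\beta_2=\beta_1^2$ disappear. The singularity at $\beta_1=1$ is a resonance, and it is present exactly when the learning rates are not $O(1/n)$. For additive noise and learning rates $n^{-1/2}$ its order is $(1-\beta_1)^{-1/6}$.

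## 1 Introduction

Deep neural networks are commonly trained with the Adam optimizer of Kingma & Ba [13], which combines stochastic gradient descent with momentum and a coordinatewise normalization. The error analysis of Adam for strongly convex SOPs in [8] assumes that the iterates stay in a fixed ball. Dereich, Do & Jentzen [7] verified this assumption for a large class of losses. Their ball does not depend on the data or the mini-batch size, and it does not grow as $\beta_2\to1$.

This raises a quantitative question: *what is the radius of the smallest such ball, as a function of the hyperparameters?* In this work we determine this radius up to constant factors.

### 1.1 Main result: Two-sided a priori bounds for Adam

In Theorem 1.1 the set $U$ contains the possible data points, $\mathbb L$ is the loss, and $\tau$ is the growth exponent of the gradient noise. Products, quotients, and roots of vectors are taken coordinatewise, and $0^0=1$.

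**Theorem 1.1.** *Let $d,\mathfrak d,N\in\mathbb N$, $\mu,L,\rho,\varepsilon\in(0,\infty)$, $\tau\in[0,1)$, and let $U\subseteq\mathbb R^{\mathfrak d}$ be compact and non-empty. Let $\mathbb L\colon\mathbb R^d\times U\to\mathbb R$ be such that every $\mathbb L(\cdot,x)$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Assume that $\nabla_\theta\mathbb L$ is continuous and that for all $\theta\in\mathbb R^d$*

$$\operatorname{osc}(\theta):=\max_{x,y\in U}\|\nabla_\theta\mathbb L(\theta,x)-\nabla_\theta\mathbb L(\theta,y)\|\le\rho(1+\|\theta\|)^\tau. \tag{1}$$

*Let $(\gamma_n)_{n\in\mathbb N}\subseteq(0,\infty)$ be non-increasing with $\gamma_N\le\varepsilon/(4L)$. For $\beta=(\beta_1,\beta_2)\in[0,1)^2$ put $A_n=\sum_{k=0}^{n-1}\beta_1^k$ and $B_n=\sum_{k=0}^{n-1}\beta_2^k$. For $M\in\mathbb N$, $\xi\in\mathbb R^d$, and data $(x_{n,j})_{n,j\in\mathbb N}\subseteq U$ let*

$$g_n=\frac1M\sum_{j=1}^M\nabla_\theta\mathbb L(\Theta_{n-1},x_{n,j}),\qquad m_n=\frac1{A_n}\sum_{k=1}^n\beta_1^{n-k}g_k,\qquad v_n=\frac1{B_n}\sum_{k=1}^n\beta_2^{n-k}g_k^2, \tag{2}$$

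$$\Theta_0=\xi,\qquad \Theta_n=\Theta_{n-1}-\frac{\gamma_nm_n}{\varepsilon+\sqrt{v_n}}. \tag{3}$$

*Let $\mathcal R(\beta,M,\xi)$ be the supremum of $\|\Theta_n\|$ over all $n\in\mathbb N_0$ and all data, and let*

$$\Phi(\beta)=\sup_{n\in\mathbb N}\ \min\Bigl\{(\gamma_nA_n)^{\frac1{2-2\tau}},\ \bigl(\gamma_n\sqrt{A_nB_n}\bigr)^{\frac1{3-2\tau}}\Bigr\}. \tag{4}$$

*Then the following statements hold.*

*(i) There exists $C$ such that for all $M$, all $\xi$, and all $\beta$ with $\beta_1^2\le\beta_2$*

$$\mathcal R(\beta,M,\xi)\le C\bigl(1+\|\xi\|+\Phi(\beta)\bigr). \tag{5}$$

*(ii) If $d=1$ and $\inf_\theta(1+|\theta|)^{-\tau}\operatorname{osc}(\theta)>0$, then for every $\xi$ there exists $c>0$ such that for all $M$ and all $\beta$ with $\beta_1^2\le\beta_2$*

$$1+\mathcal R(\beta,M,\xi)\ge c\bigl(1+\Phi(\beta)\bigr). \tag{6}$$

*(iii) If $\gamma_n\to0$, then for every $\bar\beta\in(0,1)$ there exists $C$ such that $\mathcal R(\beta,M,\xi)\le C(1+\|\xi\|)$ for all $M$, all $\xi$, and all $\beta\in[0,\bar\beta]\times[0,1)$.*

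Items (i), (ii), and (iii) follow from Theorem 2.6, Theorem 3.2, and Proposition 2.7, respectively. The recursion (2)–(3) is Adam with its usual bias correction. A suitable $N$ exists whenever $\gamma_n\to0$.

If $\mathbb L(\theta,x)=\sum_i\mathbb L_i(\theta_i,x)$, then the coordinates of Adam evolve separately, and item (ii) applies to each of them. Hence (5) is sharp in every dimension.

The number $\mathcal R$ measures the worst case over the data. Each $\Theta_n$ depends continuously on finitely many data points. For i.i.d. data with support $U$, the number $\mathcal R$ is therefore the essential supremum of $\sup_n\|\Theta_n\|$.

The following heuristic explains (4). During $A_n$ steps Adam behaves like a weakly damped oscillator. It performs about $(\gamma_nA_n/w)^{1/2}$ swings, where $w$ is the denominator in (3). At amplitude $R$ the data can add about $R^\tau$ to the amplitude in each swing. Meanwhile $w$ rises to about $1+R\sqrt{A_n/B_n}$. Balancing these effects gives (4).

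### 1.2 Sharp bounds for concrete example stochastic optimization problems

The assumptions of [7, Corollary 2.7] imply (1), by integration in $x$ along a segment. For $\tau<1/2$ and $\beta_1^2<\beta_2$, that result bounds $\mathcal R$ by a constant multiple of

$$(1-\beta_1)^{-1/2}\|\xi\|+(\beta_2-\beta_1^2)^{-2}+(1-\beta_1)^{-2}+(1-\beta_1)^{-1/(1-2\tau)}. \tag{7}$$

The main examples in [7] are the regularized least squares losses

$$\mathbb L(\theta,x)=\|\mathbf A_0\theta-x_0\|^2+\sum_{i=1}^k(\|\mathbf A_i\theta\|^2+\mu_i)^{r_i}x_i, \tag{8}$$

where $\mathbf A_0$ is invertible, $\mu_i>0$, $x_i\ge0$ for $i\ge1$, and $r_i\in[1/2,3/4)$. Theorem 1.1 applies for all $r_i\in[1/2,1)$, with $\tau=2\max_ir_i-1$ (see [7, Lemma 2.9]).

The loss $(\theta-x_0)^2+(\theta^2+1)^rx_1$ on $\mathbb R\times[0,1]^2$ also satisfies the assumption of item (ii), with $\tau=2r-1$. So does $(\theta-x)^2$ on $\mathbb R\times[0,1]$, with $\tau=0$. For these losses and $\gamma_n=\gamma_1n^{-\nu}$, $\nu\in(0,1)$, Corollary 3.3 gives

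$$\sup_{\beta_2\in[\beta_1^2,1)}\bigl(1+\mathcal R(\beta,M,\xi)\bigr)\asymp(1-\beta_1)^{-\frac{1-\nu}{2-2\tau+\min\{1,2\nu\}}}. \tag{9}$$

For $\tau=0$ and $\nu=1/2$ the order is $(1-\beta_1)^{-1/6}$, whereas (7) is at least $(1-\beta_1)^{-2}$. Corollary 3.3 also shows that a single ball works for all $\beta$ with $\beta_1^2\le\beta_2$ if and only if $\sup_nn\gamma_n<\infty$.

### 1.3 Literature review

The closest works are [7] and [9]. The latter proves pathwise bounds for diagonal quadratic losses and fixed $\beta$. Each covers a case that we do not treat: [9] allows arbitrary bounded learning rates, and [7, Proposition 2.3] allows mildly superquadratic losses.

Almost sure boundedness with time-dependent decay parameters is studied in [4], bounds with high probability in [14], and deterministic RMSprop in [11]. The work [10] gives error estimates for a stopped RMSprop process that are uniform in the hyperparameters, including $\varepsilon$. Our constants depend on $\varepsilon$ and may grow rapidly with $d$. For other classes of losses Adam can diverge [18]. A frequency response of Adam that increases with $\beta_1$ was observed numerically in [2], and noise amplification by linear momentum methods is analyzed in [16]. We know of no earlier two-sided estimate for $\mathcal R$.

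Several of our tools have precedents.

- The energy in Lemma 2.3 is a variant of the Lyapunov functions in [3, 7], and Lemma 2.2(iii) refines [7, Lemma 2.1].
- Lemma 2.1 is a nonlinear relative of the perceptron cycling theorem [5] and of the boundedness theorems for products of projections [1, 15]. The idea of an induction on the dimension comes from that literature.
- The sums in (19) are standard in the analysis of Adagrad [6, 12].
- Exponentially weighted variances of past iterates, as in Proposition 2.4, also appear in [17].

### 1.4 Structure of this article

Section 2 contains the upper bounds. Section 3 constructs data that attain them. Section 4 extends the unconditional error analysis of [7] to all $\tau<1$.

## 2 Upper a priori bounds for strongly convex SOPs

We first show that Adam is bounded at all times once the energy supplied by the noise is controlled on windows of about $A_n$ steps (Proposition 2.4). We then estimate this energy through the length of the path (Lemma 2.5).

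We work in the setting of Theorem 1.1. Intervals of indices are intervals of integers. Unless stated otherwise, $c,C\in(0,\infty)$ denote constants that may change from line to line. They depend only on $\mathbb L,U,d,\mu,L,\rho,\tau,\varepsilon,\gamma_1,N$.

### 2.1 A boundedness principle for approximate coordinatewise descent

The effective step sizes of different coordinates can have an arbitrarily large ratio. Descent in a slow coordinate therefore need not offset the noise in a fast one. The next lemma avoids comparing step sizes.

Let $\mathcal S_d$ be the set of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, where $\mathbb R^0$ is a point.

**Lemma 2.1.** *For all $d\in\mathbb N_0$ and $\lambda\in(0,1]$ there exists $C_d(\lambda)\in(0,\infty)$, depending otherwise only on $\mu$ and $L$, with the following property. Let $f\in\mathcal S_d$, $\delta>0$, $z_0,\dots,z_T\in\mathbb R^d$, and $e_k,\kappa_k,r_k\ge0$. Put $H_k=f(z_k)+\kappa_k-\sum_{l=1}^kr_l$. Assume for all $k\in[1,T]$ and $i\in[1,d]$ that*

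*(a) $\|z_k-z_{k-1}\|\le e_k$ and $\kappa_k\le e_k^2$,*

*(b) if $|\partial_if(z_{k-1})|>e_k$, then $0\le\partial_if(z_{k-1})(z_{k-1,i}-z_{k,i})\le e_k^2$, and*

*(c) $H_k-H_{k-1}\le\delta^2-\lambda e_k^2$.*

*Then $H_T\le H_0+C_d(\lambda)\delta^2$.*

*Proof.* We may assume $L\ge1$. We use induction on $d$. Put $C_1=0$ if $d=0$ and $C_1=7L^2\lambda^{-1}C_{d-1}(\lambda/16)$ otherwise. Let $Q=16(C_1+1)/\lambda$ and $\Gamma=32LQ^2/\lambda$.

*Step 1.* Suppose that $s<T$ and $G:=|\partial_jf(z_s)|\ge\Gamma\delta$ for some $j$. We claim that $H_t\le H_s$ for some $t>s$, or else $H_T\le H_s+C_1\delta^2$.

We may assume $\partial_jf(z_s)>0$. By the choice of $\Gamma$,

$$|\partial_jf(z)-G|\le\lambda G/16\qquad\text{whenever }\|z-z_s\|\le2Q\delta. \tag{10}$$

Let $t$ be the first $k>s$ at which one of the inequalities

$$e_k>Q\delta,\qquad\|z_k-z_s\|>Q\delta,\qquad G|z_{k,j}-z_{s,j}|>Q\delta^2$$

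holds, and let $t=T$ if there is no such $k$. Put $t'=t-1$ if $e_t>Q\delta$, and $t'=t$ otherwise.

For $k\in[s+1,t']$ we have $e_k\le Q\delta$ and $\|z_k-z_s\|\le2Q\delta$. Hence (10) and (b) show that

$$b_k:=\partial_jf(z_{k-1})(z_{k-1,j}-z_{k,j})\in[0,e_k^2]$$

and

$$0\le z_{s,j}-z_{k,j}\le(Q+2Q^2)\delta^2/G\le\delta.$$

Let $y_k$ be $z_k$ with its $j$-th coordinate replaced by $z_{s,j}$. Let $\hat z_k$ be $z_{k-1}$ with its $j$-th coordinate replaced by $z_{k,j}$. The vector $z_k-y_k=\hat z_k-y_{k-1}$ has norm at most $\delta$. Smoothness and convexity therefore give

$$f(y_k)-f(y_{k-1})\le f(z_k)-f(\hat z_k)+L\delta e_k\le f(z_k)-f(z_{k-1})+b_k+L\delta e_k.$$

Choose $\omega$ with $\|\omega\|\le1$ and $\langle\omega,y_{t'}-y_s\rangle=\|y_{t'}-y_s\|$. Regard $\tilde f(y)=f(y)+\delta\langle\omega,y\rangle$, restricted to the hyperplane on which the $j$-th coordinate equals $z_{s,j}$, as an element of $\mathcal S_{d-1}$. Put

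$$\tilde e_k=2e_k+4L\delta,\qquad\tilde r_k=r_k+(1-\lambda/4)b_k.$$

We check the hypotheses for $\tilde f$ and $y_s,\dots,y_{t'}$. Condition (a) is clear.

For $i\ne j$ we have $|\partial_i\tilde f(y_{k-1})-\partial_if(z_{k-1})|\le2L\delta$. If $|\partial_i\tilde f(y_{k-1})|>\tilde e_k$, then $\partial_if(z_{k-1})$ has the same sign and at least half the modulus. In particular its modulus exceeds $e_k$. This gives (b).

Finally, $b_k\le e_k^2$ and $2L\delta e_k\le\lambda e_k^2/4+4L^2\delta^2/\lambda$ give

$$\begin{aligned}\tilde f(y_k)+\kappa_k-\tilde f(y_{k-1})-\kappa_{k-1}-\tilde r_k&\le\Bigl(1+\frac{4L^2}\lambda\Bigr)\delta^2-\frac\lambda2e_k^2\\&\le\frac{7L^2}\lambda\delta^2-\frac\lambda{16}\tilde e_k^2.\end{aligned}$$

This is (c) with parameters $\lambda/16$ and $7L^2\delta^2/\lambda$ in place of $\lambda$ and $\delta^2$.

Put $\Delta=z_{s,j}-z_{t',j}$. By (10),

$$f(z_{t'})\le f(y_{t'})-(1-\lambda/16)G\Delta,\qquad\sum_{k=s+1}^{t'}b_k\le(1+\lambda/16)G\Delta.$$

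The induction hypothesis and $\lambda G/16\ge\delta$ now yield

$$H_{t'}-H_s\le C_1\delta^2-\delta\|y_{t'}-y_s\|-\frac\lambda8G\Delta\le C_1\delta^2-\delta\|z_{t'}-z_s\|-\frac\lambda{16}G\Delta. \tag{11}$$

If $e_t>Q\delta$, then (11) and (c) give $H_t-H_s\le(C_1+1-\lambda Q^2)\delta^2\le0$. Otherwise $t'=t$. If one of the other two stopping inequalities holds at $t$, then the right side of (11) is negative. In the remaining case $t'=T$, and (11) gives $H_T\le H_s+C_1\delta^2$. This proves the claim.

*Step 2.* Put $C_2=(\sqrt d\,\Gamma+L\lambda^{-1/2})^2/(2\mu)+1/\lambda$. Let $s$ be the last index with $H_s\le H_0+C_2\delta^2$. If $s=T$, we are done.

Otherwise $H_{s+1}>H_s$, so $e_{s+1}^2\le\delta^2/\lambda$ by (c). If $|\partial_jf(z_s)|<\Gamma\delta$ for all $j$, then

$$H_{s+1}\le\min f+\frac{\|\nabla f(z_{s+1})\|^2}{2\mu}+\kappa_{s+1}\le H_0+C_2\delta^2,$$

which contradicts the choice of $s$. This settles the case $d=0$. For $d\ge1$ it shows that Step 1 applies at $s$. The first alternative of Step 1 also contradicts the choice of $s$. Hence $H_T\le H_0+(C_1+C_2)\delta^2$. ∎

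### 2.2 Energy estimates for Adam

In Subsections 2.2–2.4 we assume $\beta_1^2\le\beta_2$. Fix $x_*\in U$ and put $f=\mathbb L(\cdot,x_*)$. We use the notation

$$w_n=\varepsilon+\sqrt{v_n},\qquad h_n=\gamma_n/w_n,\qquad u_n=h_nm_n=\Theta_{n-1}-\Theta_n,$$

$$D_n=\langle u_n,m_n\rangle,\qquad\zeta_n=g_n-\nabla f(\Theta_{n-1}).$$

By (1), $\|\zeta_n\|\le\rho(1+\|\Theta_{n-1}\|)^\tau$. With $m_0=0$ we have $A_nm_n=(A_n-1)m_{n-1}+g_n$.

Put $p_{n,k}=\beta_1^{n-k}/A_n$ for $1\le k\le n$ and $q_{n,k}=\prod_{l=k+1}^n(1-1/A_l)$ for $0\le k\le n$. For $1\le l\le k\le n$,

$$q_{n,k}=\beta_1^{n-k}\frac{A_k}{A_n}=\sum_{j=1}^kp_{n,j},\qquad p_{n,l}=q_{n,k}\,p_{k,l}. \tag{12}$$

We call an interval $[s,t]\subseteq\mathbb N$ *short* if $q_{t,s}\ge1/2$. Subintervals of short intervals are short.

**Lemma 2.2.** *(i) We have $A_n\le2B_n$. Every interval $[s,t]\subseteq\mathbb N$ with $t-s\le A_t/2$ is short.*

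*(ii) If $[s,t]$ is short, then $A_t\le2A_s$, $t-s+1\le4A_s$, $B_t\le9B_s$, and for $n\in[s,t]$*

$$v_n\ge\frac1{36B_s}\sum_{k=s}^ng_k^2. \tag{13}$$

*(iii) For all $n\ge2$,*

$$(A_n-1)w_{n-1}\le\min\{A_n,\ A_{n-1}+\tfrac12\}\,w_n. \tag{14}$$

*Proof.* Put $B_n'=\sum_{k=0}^{n-1}\beta_1^{2k}\le B_n$. Item (i) follows from $A_n\le(1+\beta_1)B'_n$ and $1-q_{t,s}=\sum_{k=s+1}^tp_{t,k}\le(t-s)/A_t$.

If $[s,t]$ is short, then (12) gives $A_t\le2A_s$ and $\beta_1^{t-s}\ge1/2$. Hence $t-s+1\le2A_t\le4A_s$ and $B_t\le B_s+4A_s\le9B_s$. Together with $\beta_2^{t-s}\ge1/4$, this proves (ii).

Item (iii) is trivial for $\beta_1=0$. Otherwise,

$$v_n\ge(1-1/B_n')v_{n-1}=\beta_1^2(B'_{n-1}/B'_n)v_{n-1}.$$

Since $A_n-1=\beta_1A_{n-1}$ and $\beta_1^{n-1}A_{n-1}\le B'_{n-1}$, we obtain

$$(A_n-1)\frac{w_{n-1}}{w_n}\le A_{n-1}\Bigl(1+\frac{\beta_1^{2n-2}}{B'_{n-1}}\Bigr)^{1/2}\le A_{n-1}+\frac{\beta_1^{n-1}}2.$$

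This implies (14). ∎

By (14), every coordinate of $y_n=m_n/w_n$ satisfies, with $y_0=0$,

$$y_n=\chi_ny_{n-1}+\frac{g_n}{A_nw_n}\qquad\text{for some }\chi_n\in[0,1]. \tag{15}$$

**Lemma 2.3.** *Let $K_0=0$, $K_n=\frac12(A_n+\frac12)D_n$, $W_n=f(\Theta_n)+K_n$, and*

$$\iota_n=\min\bigl\{\|\zeta_n\|\|u_n\|,\ 4\gamma_n\|\zeta_n\|^2/\varepsilon\bigr\}+Ld\gamma_1^2N^3\,\mathbf 1_{\{n<N\}}.$$

*Then for all $n\in\mathbb N$*

$$W_n-W_{n-1}\le\iota_n-D_n/16. \tag{16}$$

*Proof.* In each coordinate, $2m_nm_{n-1}\le m_n^2+m_{n-1}^2$ gives

$$u_ng_n\ge\tfrac12(A_n+1)h_nm_n^2-\tfrac12(A_n-1)h_nm_{n-1}^2.$$

By (14) and the monotonicity of $\gamma$, it follows that $\langle u_n,g_n\rangle\ge K_n-K_{n-1}+D_n/4$. The smoothness of $f$ thus yields

$$W_n-W_{n-1}\le-\tfrac14D_n+\|\zeta_n\|\|u_n\|+\tfrac L2\|u_n\|^2.$$

Since $h_n\le\gamma_n/\varepsilon$, we have

$$\|u_n\|^2\le\gamma_nD_n/\varepsilon. \tag{17}$$

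Hence $\|\zeta_n\|\|u_n\|-D_n/16$ is at most the minimum in $\iota_n$. For $n\ge N$, (17) also gives $\frac L2\|u_n\|^2\le D_n/8$. For $n<N$ we use (15) and $|g_n|\le\sqrt n\,w_n$. They give $|y_n|\le n^{3/2}$ in each coordinate, so $\|u_n\|^2\le d\gamma_1^2N^3$. ∎

### 2.3 From short intervals to a priori bounds for all times

**Proposition 2.4.** *Let $T\in\mathbb N$ and $\delta>0$. Assume that $\|\zeta_n\|\le\delta$ for $n\le T$ and that $\sum_{n\in I}\iota_n\le\delta^2$ for every short interval $I\subseteq[1,T]$. Then $f(\Theta_T)\le f(\xi)+C\delta^2$.*

*Proof.* Put

$$n_0=0,\qquad n_k=\min\{n>n_{k-1}:q_{n,n_{k-1}}\le1/2\},\qquad I_k=[n_{k-1}+1,n_k].$$

The factors $1-1/A_l$ are non-decreasing in $l$, so $q_{n_k,n_{k-1}+1}\ge q_{n_k-1,n_{k-1}}>1/2$. Thus each $I_k$ is short. Summing over these blocks gives $\sum_{l=1}^nq_{n,l}\iota_l\le3\delta^2$ for $n\le T$.

*Step 1: the momentum is close to the gradient.* Let $E_0=0$ and, for $n\in[1,T]$,

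$$E_n=\sum_{l=1}^nq_{n,l}D_l,\qquad S_n=\Bigl(\sum_{l=1}^np_{n,l}\|\Theta_{l-1}-\Theta_n\|^2\Bigr)^{1/2}.$$

We write $\Theta_{l-1}-\Theta_n=\sum_{k=l}^nu_k$, exchange the sums, and use (12). This gives

$$\sum_{l=1}^np_{n,l}\langle g_l,\Theta_{l-1}-\Theta_n\rangle=\sum_{k=1}^nq_{n,k}\langle m_k,u_k\rangle=E_n.$$

On the other hand, strong convexity and (16) give

$$\langle g_l,\Theta_{l-1}-\Theta_n\rangle\ge K_n-K_{l-1}-\sum_{k=l}^n\iota_k+\frac\mu2\|\Theta_{l-1}-\Theta_n\|^2-\delta\|\Theta_{l-1}-\Theta_n\|.$$

Since $p_{n,l}\le p_{n-1,l-1}$ for $l\ge2$ and $K_l\le A_lD_l$, we have $\sum_lp_{n,l}K_{l-1}\le E_{n-1}$. Averaging with the weights $p_{n,l}$ therefore shows that

$$K_n+\tfrac\mu2S_n^2-\delta S_n\le E_n+E_{n-1}+3\delta^2.$$

Together with $m_n=\sum_lp_{n,l}g_l$, this yields

$$K_n+S_n^2\le C(E_n+E_{n-1}+\delta^2),\qquad\|m_n-\nabla f(\Theta_n)\|\le\delta+LS_n. \tag{18}$$

*Step 2: the block endpoints satisfy Lemma 2.1.* For $n_k\le T$ put $z_k=\Theta_{n_k}$ and $\kappa_k=K_{n_k}+E_{n_k}/32$. For such $k\ge1$ put

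$$F_k=E_{n_{k-1}}+\sum_{n\in I_k}D_n.$$

Then $E_n\le F_k$ for $n\in[n_{k-1},n_k]$.

Let $s=n_{k-1}+1$ and $n\in I_k$. By (12), $p_{s,l}\le2p_{n,l}$ for $l\le s$. Hence

$$\|\Theta_n-\Theta_s\|\le\sum_{l=1}^sp_{s,l}\bigl(\|\Theta_n-\Theta_{l-1}\|+\|\Theta_s-\Theta_{l-1}\|\bigr)\le2S_n+S_s.$$

Moreover, $\|u_s\|^2\le CF_k$ by (17). By (18) there is thus a constant $C_0\ge2$ such that $e_k=C_0(F_k+\delta^2)^{1/2}$ satisfies, for all $n\in I_k$,

$$\|\Theta_n-z_{k-1}\|\le e_k,\qquad\kappa_k\le e_k^2,\qquad\|m_n-\nabla f(z_{k-1})\|\le e_k/2.$$

This gives condition (a).

If $|\partial_if(z_{k-1})|>e_k$, then for $n\in I_k$ the number $m_{n,i}$ has the same sign and at least half the modulus. Hence

$$0\le\partial_if(z_{k-1})\sum_{n\in I_k}u_{n,i}\le2\sum_{n\in I_k}D_n\le e_k^2,$$

which is condition (b).

Finally, $E_{n_k}\le\frac12E_{n_{k-1}}+\sum_{n\in I_k}D_n$. With $r_k=0$ and $H_k=f(z_k)+\kappa_k$, inequality (16) gives

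$$H_k-H_{k-1}\le\delta^2-\frac{F_k}{64}\le2\delta^2-\frac{e_k^2}{64C_0^2}.$$

This is condition (c), with $\sqrt2\,\delta$ in place of $\delta$.

Let $k$ be maximal with $n_k\le T$. Lemma 2.1 shows that $W_{n_k}\le H_k\le f(\xi)+C\delta^2$. The interval $[n_k+1,T]$ is short or empty, so $f(\Theta_T)\le W_{n_k}+\delta^2$. ∎

### 2.4 Sharp a priori bounds for Adam for general strongly convex SOPs

**Lemma 2.5.** *Let $R\ge1+\max_{0\le n\le T}\|\Theta_n\|$ and $\Lambda=2+\log R$. Let $[s,t]\subseteq[1,T]$ be short with $\gamma_s\le2R^3\gamma_t$, and put $P=\gamma_s\sqrt{A_sB_s}$. Then*

$$\sum_{n=s}^t\|u_n\|\le C\bigl(R\Lambda^2+\sqrt{PR}\bigr).$$

*Proof.* Up to time $T$, the norms of $g_n$, $w_n$, and $\nabla f(\Theta_n)$ are at most $CR$. For numbers $a_n\ge0$ with partial sums $\Sigma_n$ and total $\Sigma$, and for $b>0$, we have

$$\sum_{n:\,a_n>0}\frac{a_n}{\sqrt{\Sigma_n}}\le2\sqrt\Sigma,\qquad\sum_n\frac{a_n}{b+\Sigma_n}\le\log\Bigl(1+\frac\Sigma b\Bigr).$$

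Let $[s',t']\subseteq[1,T]$ be short. We apply these bounds with $a_n=g_n^2$ and $b=36\varepsilon^2B_{s'}$. By Lemma 2.2, in each coordinate

$$\sum_{n=s'}^{t'}\frac{g_n^2}{w_n}\le CR\sqrt{A_{s'}B_{s'}},\qquad\sum_{n=s'}^{t'}\frac{g_n^2}{w_n^2}\le CB_{s'}\Lambda. \tag{19}$$

*Step 1: a bound for single steps.* Fix $n\in[s,t]$ and one coordinate. Put $j=\lfloor A_n\Lambda^{-3}\rfloor$. Then $n-j\ge1$ and $[n-j,n]$ is short. The Cauchy–Schwarz inequality and (19) give

$$Y:=\sum_{k=n-j+1}^n\frac{|g_k|}{A_kw_k}\le\frac C\Lambda\sqrt{\frac{B_n}{A_n}}.$$

Suppose that $y_n>Y$. Reading (15) backwards shows that $y_k\ge y_n-Y$ for all $k\in[n-j,n]$. Thus

$$2R\ge\sum_{k=n-j}^nu_k\ge(j+1)\gamma_n(y_n-Y).$$

The case $y_n<-Y$ is symmetric. In all cases $\gamma_n|y_n|\le2R/(j+1)+\gamma_nY$. Therefore

$$\max_{n\in[s,t]}\|u_n\|\le\frac C{A_s}\Bigl(R\Lambda^3+\frac P\Lambda\Bigr). \tag{20}$$

*Step 2: a bound for the sum of squared steps.* For $n\in[s+1,t]$, in each coordinate,

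$$u_n-u_{n-1}=-(1-\lambda_n)u_{n-1}+\frac{\gamma_ng_n}{A_nw_n},\qquad\lambda_n=\Bigl(1-\frac1{A_n}\Bigr)\frac{h_n}{h_{n-1}}\in(0,1].$$

The product of the $\lambda_n$ telescopes, so

$$\sum_{n=s+1}^t(1-\lambda_n)\le\log\frac{\gamma_sw_t}{q_{t,s}\gamma_tw_s}\le C\Lambda.$$

Strong convexity and summation by parts give

$$\begin{aligned}\mu\sum_{n=s}^t\|u_n\|^2&\le\sum_{n=s}^t\langle u_n,\nabla f(\Theta_{n-1})-\nabla f(\Theta_n)\rangle\\&=\langle u_s,\nabla f(\Theta_{s-1})\rangle-\langle u_t,\nabla f(\Theta_t)\rangle+\sum_{n=s+1}^t\langle u_n-u_{n-1},\nabla f(\Theta_{n-1})\rangle\\&\le CR\Lambda\max_{n\in[s,t]}\|u_n\|+\frac{\gamma_s}{A_s}\sum_{i=1}^d\sum_{n=s}^t\frac{g_{n,i}^2+\rho R^\tau|g_{n,i}|}{w_{n,i}}.\end{aligned}$$

By (19), (20), and the Cauchy–Schwarz inequality, the last line is at most

$$\frac C{A_s}\bigl(R^2\Lambda^4+PR+PR^\tau\sqrt\Lambda\bigr)\le\frac C{A_s}\bigl(R^2\Lambda^4+PR\bigr).$$

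Since $t-s+1\le4A_s$, one more application of the Cauchy–Schwarz inequality proves the lemma. ∎

**Theorem 2.6.** *If $\beta_1^2\le\beta_2$, then $\sup_n\|\Theta_n\|\le C(1+\|\xi\|+\Phi(\beta))$.*

*Proof.* Write $\Phi=\Phi(\beta)$, which is finite. Fix $T$ and put

$$R=\max\Bigl\{\Phi,\ 1+\max_{0\le n\le T}\|\Theta_n\|\Bigr\},\qquad\Lambda=2+\log R.$$

Then $\|\zeta_n\|\le\rho R^\tau$ for $n\le T$. Let $[s,t]\subseteq[1,T]$ be short. By (4), at least one of the following two cases occurs.

*Case 1: $\gamma_sA_s\le\Phi^{2-2\tau}$.* The second entry of the minimum in $\iota_n$ gives

$$\sum_{n=s}^t\iota_n\le C+CR^{2\tau}\Phi^{2-2\tau}.$$

*Case 2: $P=\gamma_s\sqrt{A_sB_s}\le\Phi^{3-2\tau}$.* By the same entry, the indices with $\gamma_n<1/A_s$ contribute at most $CR^{2\tau}$. The other indices, if any, form an interval $[s,t']$ with $\gamma_s/\gamma_{t'}\le\gamma_sA_s\le\sqrt2P\le2R^3$. There we use the first entry of the minimum and Lemma 2.5. This gives

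$$\sum_{n=s}^t\iota_n\le CR^{2\tau}+CR^{1+\tau}\Lambda^2+CR^{\tau+1/2}\Phi^{3/2-\tau}.$$

Since $\Phi\le R$, in both cases the hypotheses of Proposition 2.4 hold with

$$\delta^2=CR^{1+\tau}(\Lambda^2+\Phi^{1-\tau}).$$

We apply that proposition at every time up to $T$ and use the strong convexity of $f$. This yields

$$R^2\le C\bigl(1+\|\xi\|^2+\Phi^2+R^{1+\tau}\Lambda^2+R^{1+\tau}\Phi^{1-\tau}\bigr).$$

As $\tau<1$, Young's inequality gives $R\le C(1+\|\xi\|+\Phi)$, with $C$ independent of $T$. ∎

### 2.5 Uniform a priori bounds for arbitrary diagonal preconditioners

If $\beta_1$ stays away from $1$, then the form of the denominator in (3) plays no role.

**Proposition 2.7.** *Assume $\gamma_n\to0$ and let $\bar\beta\in(0,1)$. There exists $C'$, which may also depend on $\bar\beta$ and $(\gamma_n)$, with the following property. Let $\beta_1\in[0,\bar\beta]$, let $h_n\in[0,\gamma_n/\varepsilon]^d$ be arbitrary, and replace the update in (3) by $\Theta_n=\Theta_{n-1}-h_nm_n$. Then $\sup_n\|\Theta_n\|\le C'(1+\|\xi\|)$.*

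*Proof.* Put $R_n=1+\max_{k\le n}\|\Theta_k\|$ and $u_n=h_nm_n$. Then $\|u_n\|\le C\gamma_nR_{n-1}$, so $R_n\le(1+C\gamma_1)^nR_0$. By (12), for $n\le T$,

$$\|m_n-\nabla f(\Theta_{n-1})\|\le\rho R_T^\tau+L\sum_{k=1}^{n-1}q_{n,k}\|u_k\|\le\rho R_T^\tau+CR_T\sum_{k=1}^{n-1}\bar\beta^{n-k}\gamma_k.$$

Let $\eta>0$ and $\delta=\rho R_T^\tau+\eta R_T$. There exists $N_1$, independent of $T$, $\beta_1$, and the trajectory, such that $\|u_n\|\le\delta$ and $\|m_n-\nabla f(\Theta_{n-1})\|\le\delta$ for $N_1<n\le T$.

For such $n$ we have $\partial_if(\Theta_{n-1})u_{n,i}\ge0$ whenever $|\partial_if(\Theta_{n-1})|>\delta$. With $e_n^2=\delta^2+\sum_i|\partial_if(\Theta_{n-1})u_{n,i}|$, it follows that

$$f(\Theta_n)-f(\Theta_{n-1})\le(1+2\sqrt d+L)\delta^2-e_n^2.$$

Lemma 2.1 with $\kappa_n=r_n=0$ gives $f(\Theta_n)\le f(\Theta_{N_1})+C\delta^2$. Hence

$$R_T^2\le C\bigl(R_{N_1}^2+R_T^{2\tau}+\eta^2R_T^2\bigr),$$

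where $C$ does not depend on $\eta$. Choosing $\eta$ small and using $\tau<1$ proves the assertion. ∎

## 3 Lower a priori bounds for strongly convex SOPs

In this section we assume $\beta_1^2\le\beta_2$ and the hypothesis of Theorem 1.1(ii). Constants may also depend on $\xi$. We choose data that always push in the direction of the current motion.

Put $G_+(\theta)=\max_x\partial_\theta\mathbb L(\theta,x)$ and $G_-(\theta)=\min_x\partial_\theta\mathbb L(\theta,x)$. The difference quotients of both functions lie in $[\mu,L]$. Write $G_\pm=\varphi'\pm\psi$. Then $\varphi\in\mathcal S_1$ and $\psi(\theta)\asymp(1+|\theta|)^\tau$.

After a translation, which only changes constants, we may assume $\varphi(0)=\varphi'(0)=0$. The zeros $\theta_\pm$ of $G_\pm$ then satisfy $\theta_+<0<\theta_-$. Define $\sigma(\theta,\mathfrak m)=+$ if $\mathfrak m>0$ or $\mathfrak m=0\le\theta$, and $\sigma(\theta,\mathfrak m)=-$ otherwise.

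### 3.1 Resonance for a discrete oscillator

**Lemma 3.1.** *Let $J=[s,t]$, $a,b>0$, and $\alpha=ab$, and assume $|J|\alpha\le2\gamma_1/\varepsilon$. Let $(a_n)_{n\in J}\subseteq[a,4a]$ be non-decreasing and let $(b_n)_{n\in J}\subseteq[b,2b]$ be non-increasing. Let $(\theta_n,\mathfrak m_n)_{n\in J}\subseteq\mathbb R^2$ and $\sigma_n=\sigma(\theta_n,\mathfrak m_n)$ satisfy, for $n\in[s+1,t]$,*

$$\mathfrak m_n=\mathfrak m_{n-1}+a_nG_{\sigma_{n-1}}(\theta_{n-1}),\qquad\theta_n=\theta_{n-1}-b_n\mathfrak m_n. \tag{21}$$

*Then $|J|\sqrt\alpha\le C(1+\max_{n\in J}|\theta_n|)^{1-\tau}$.*

*Proof. Step 1: there are many swings.* Put $k=\lceil(\mu\alpha)^{-1/2}\rceil\le C\alpha^{-1/2}$. We claim that $\sigma_n$ is not constant on any interval $[l,l+4k]\subseteq J$. Suppose that it equals $+$ there; the other case is symmetric. On this interval $\mathfrak m_n\ge0$, and $z_n=\theta_n-\theta_+$ is non-increasing.

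If $z_{l+2k}>0$, then $\mathfrak m_n$ increases on $[l,l+2k]$ and $\mathfrak m_{l+k}\ge ka\mu z_{l+k}$. This gives the contradiction

$$z_{l+2k}\le z_{l+k}-kb\,\mathfrak m_{l+k}\le(1-k^2\mu\alpha)z_{l+k}\le0.$$

Hence $z_{l+2k}\le0$, and $\mathfrak m_n$ is non-increasing on $[l+2k,l+4k]$. It follows that $z_{l+3k}\le-kb\,\mathfrak m_{l+3k}$ and

$$\mathfrak m_{l+4k}\le\mathfrak m_{l+3k}+ka\mu z_{l+3k}\le(1-k^2\mu\alpha)\mathfrak m_{l+3k}\le0.$$

As $\theta_{l+4k}\le\theta_+<0$, we get $\sigma_{l+4k}=-$. This contradiction proves the claim.

Call $n\in[s,t-1]$ a *turning time* if $\sigma_n\ne\sigma_{n+1}$, and let $Z$ be the number of turning times. The claim shows that $|J|\sqrt\alpha\le C(Z+1)$.

At a turning time with $\sigma_n=+$ we have $0\le\mathfrak m_n\le-a_{n+1}G_+(\theta_n)$, so $\theta_n\le\theta_+$. The case $\sigma_n=-$ is symmetric. Thus the values $\theta_n$ at turning times alternate in sign, and they satisfy $|\theta_n|\ge c$ and $|\mathfrak m_n|\le Ca|\theta_n|$.

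*Step 2: every swing gains energy.* Put

$$\mathcal E_n=1+\frac ba\Bigl(\frac{a_n}{b_n}\varphi(\theta_n)+\frac12\mathfrak m_n^2\Bigr).$$

Then $\mathcal E_n\ge c(1+\theta_n^2)$ for all $n$, and $\mathcal E_n\le C\theta_n^2$ at turning times.

Write $g=G_{\sigma_{n-1}}(\theta_{n-1})$. Since $a_n/b_n$ is non-decreasing and $\varphi$ is convex and non-negative,

$$\frac ab(\mathcal E_n-\mathcal E_{n-1})\ge a_n\sigma_{n-1}\psi(\theta_{n-1})\mathfrak m_n-\frac12a_n^2g^2.$$

We also have $\sigma_{n-1}\mathfrak m_n\ge|\mathfrak m_n|-2a_n|g|$. Hence, for some constant $C_1$,

$$\mathcal E_n\ge(1-C_1\alpha)\mathcal E_{n-1}+\tfrac12\psi(\theta_{n-1})|\theta_n-\theta_{n-1}|.$$

If $C_1\alpha>1/2$, then the lemma follows from $|J|\alpha\le C$. Otherwise put $\mathcal F_n=(1-C_1\alpha)^{s-n}\mathcal E_n$. Then $\mathcal E_n\le\mathcal F_n\le C\mathcal E_n$ and

$$\mathcal F_n-\mathcal F_{n-1}\ge\tfrac12\psi(\theta_{n-1})|\theta_n-\theta_{n-1}|. \tag{22}$$

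Let $n<n'$ be consecutive turning times. Between them the path moves from $\theta_n$ to the other side of $0$. Until it first passes $\theta_n/2$, it covers a distance of at least $|\theta_n|/2$, in steps that start where $\psi\ge c|\theta_n|^\tau$. So (22) gives

$$\mathcal F_{n'}\ge\mathcal F_n+c\,\mathcal F_n^{(1+\tau)/2}.$$

Since $\mathcal F_n\ge1$, this implies $\mathcal F_{n'}^{(1-\tau)/2}\ge\mathcal F_n^{(1-\tau)/2}+c$. Summing over the turning times yields $Z\le1+C\max_{n\in J}|\theta_n|^{1-\tau}$. Together with Step 1 this proves the lemma. ∎

### 3.2 Matching lower bounds for Adam

**Theorem 3.2.** *We have $\Phi(\beta)\le C(1+\mathcal R(\beta,M,\xi))$.*

*Proof.* Fix $t\in\mathbb N$ and put $s=t-\lfloor A_t/2\rfloor$. The interval $I=[s,t]$ is short, and $A_t/2\le|I|\le2A_t$.

For $n\le s$ take all data equal to $x_*$. For $n\in[s+1,t]$ fill the mini-batch with copies of a single data point for which

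$$g_n=G_{\sigma(\Theta_{n-1},m_{n-1})}(\Theta_{n-1}).$$

Let $R=1+\max_{n\le t}|\Theta_n|$.

For $n\le s$ we have $\zeta_n=0$. Lemma 2.3 therefore gives $f(\Theta_n)\le C$, and hence $|g_n|\le C$. For $n\in I$, Lemma 2.2(ii) now shows that $v_n\le C+CR^2A_t/B_t$.

For $n\in I$ put

$$\mathfrak m_n=\frac{m_n}{q_{n,s}},\qquad a_n=\frac1{A_nq_{n,s}}=\frac{\beta_1^{s-n}}{A_s},\qquad b_n=q_{n,s}h_n.$$

Then $(\Theta_n,\mathfrak m_n)$ satisfies (21). The sequence $a_n$ is non-decreasing and lies in $[1/A_t,4/A_t]$. The sequence $b_n$ is non-increasing by (14), and

$$\frac{\gamma_1}\varepsilon\ge b_n\ge\underline b:=\frac{c\gamma_t}{1+R\sqrt{A_t/B_t}}.$$

The intervals $J_j=\{n\in I:2^j\underline b\le b_n<2^{j+1}\underline b\}$, $j\in\mathbb N_0$, partition $I$. Since $\sum_j2^{-j/2}<4$, one of them satisfies $|J_j|\ge2^{-j/2}A_t/8$.

We apply Lemma 3.1 on this interval with $a=1/A_t$ and $b=2^j\underline b$. It gives $(A_t\underline b)^{1/2}\le CR^{1-\tau}$, that is,

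$$\gamma_tA_t\le CR^{2-2\tau}\bigl(1+R\sqrt{A_t/B_t}\bigr).$$

If $R\sqrt{A_t/B_t}\le1$, then $\gamma_tA_t\le CR^{2-2\tau}$. Otherwise $\gamma_t\sqrt{A_tB_t}\le CR^{3-2\tau}$. In both cases the minimum in (4) at $n=t$ is at most $CR\le C(1+\mathcal R)$. Since $t$ was arbitrary, the theorem follows. ∎

**Corollary 3.3.** *Fix $M$ and $\xi$.*

*(i) The supremum of $\mathcal R(\beta,M,\xi)$ over all $\beta$ with $\beta_1^2\le\beta_2$ is finite if and only if $\sup_nn\gamma_n<\infty$.*

*(ii) If $\gamma_n=\gamma_1n^{-\nu}$ with $\nu\in(0,1)$, then (9) holds. For $\beta_2=\beta_1$ we have $1+\mathcal R\asymp(1-\beta_1)^{-(1-\nu)/(3-2\tau)}$.*

*Proof.* Theorems 2.6 and 3.2 give $1+\mathcal R\asymp1+\Phi$. Item (i) follows because $A_n$ and $B_n$ increase to $n$ as $\beta_1=\beta_2\to1$.

For item (ii) put $a=1-\beta_1$. Then $A_n\asymp\min\{n,1/a\}$, so $\sup_n\gamma_nA_n\asymp a^{\nu-1}$. This proves the assertion for $\beta_2=\beta_1$.

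Taking the supremum over $\beta_2$ replaces $B_n$ by $n$ in (4). For $n\le1/a$ both entries of the minimum are comparable to increasing powers of $n$. For $n\ge1/a$ they are comparable to

$$(n^{-\nu}a^{-1})^{\frac1{2-2\tau}}\qquad\text{and}\qquad(n^{1/2-\nu}a^{-1/2})^{\frac1{3-2\tau}}.$$

If $\nu\ge1/2$, both expressions are non-increasing in $n$, and the order of the supremum is attained at $n\asymp1/a$. If $\nu<1/2$, the second expression increases. The two then meet at $n=R^2/a$, where their common value is $R=a^{-(1-\nu)/(2-2\tau+2\nu)}$. This proves (9). ∎

## 4 Convergence rates for strongly convex SOPs

We use the following conditional result, which is [8, Theorem 1.2] for a deterministic initial value.

Let $p\in\mathbb N$ and $\mathbb L\in C^2(\mathbb R^d\times\mathbb R^{\mathfrak d},\mathbb R)$, and let the data $X_{n,j}$ be bounded and i.i.d. Let $\theta\mapsto\mathbb E[\mathbb L(\theta,X_{1,1})]$ be strongly convex with minimizer $\vartheta$. Let $(\gamma_n)$ be positive and non-increasing with

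$$\sum_n\gamma_n^p<\infty,\qquad\gamma_n^{-2}(\gamma_n-\gamma_{n+1})\to0. \tag{23}$$

Then there exist constants $c_0$ and $(c_\beta)$ such that

$$\bigl(\mathbb E[\|\Theta_n-\vartheta\|^p]\bigr)^{1/p}\le c_0M^{-1}\bigl(1-\beta_2\mathbf 1_{[c_0,\infty)}(M)\bigr)+c_\beta\sqrt{\gamma_n}. \tag{24}$$

This holds for all $M,n\in\mathbb N$ and all $\beta\in(0,1)\times[1/p,1)$ with $\beta_1^2<\beta_2$ for which the iterates almost surely have norm at most $p$, at all times and for all mini-batch sizes.

**Corollary 4.1.** *In the setting of Theorem 1.1, let $\mathbb L$ be the restriction of a $C^2$ function on $\mathbb R^d\times\mathbb R^{\mathfrak d}$, let the data be i.i.d., and let $p\in\mathbb N$ satisfy (23). Fix $\xi\in\mathbb R^d$ and $q\in(0,1)$. Then there exist $c_0$ and $(c_\beta)$ such that (24) holds for all $M,n\in\mathbb N$ and all $\beta\in(0,1-q]\times[q,1)$ with $\beta_1^2<\beta_2$.*

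*Proof.* Proposition 2.7 bounds all these Adam processes by a single constant. Choose an integer $p'\ge\max\{p,1/q\}$ that exceeds this constant. Condition (23) also holds for $p'$. The quoted result gives (24) with exponent $p'$, and Jensen's inequality gives it with exponent $p$. ∎

This extends [7, Theorem 1.1] from $\tau<1/2$ to $\tau<1$, and hence to all exponents $r_i\in[1/2,1)$ in (8). It also removes the required gap between $\beta_1^2$ and $\beta_2$.

Condition (23) implies $1/\gamma_{n+1}-1/\gamma_n\to0$, so $n\gamma_n\to\infty$. By Corollary 3.3(i), no argument based on a single deterministic ball can therefore remove the restriction $\beta_1\le1-q$ in general.
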